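# On the Representation of Divergences by Statistical Informations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liese and Vajda showed that the $f$-divergence of two probability measures is an integral of De Groot's statistical informations, for every convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. This paper proves their theorem by integrating one product of two indicator differences in two orders. The function $f$ need not be differentiable, neither measure need dominate the other, and the divergence may be infinite. The proof uses only the first-order calculus of convex functions and the Tonelli theorem. It needs no Taylor expansion, no integration by parts, and no separate integral formulas for the singular terms of the divergence. The information processing theorem is deduced as a consequence, including the characterization of sufficiency for strictly convex $f$ and finite divergence.**

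***Index Terms*—Bayes loss, $f$-divergence, information processing theorem, integral representation, statistical information, sufficiency.**

## I. Introduction

Csiszár [2] and Ali and Silvey [1] measured the dissimilarity of distributions $P,Q$ with densities $p,q$ by

$$D_f(P,Q)=\int q\,f\!\left(\frac pq\right)d\mu ,$$

where $f$ is convex. De Groot [3] measured it by the statistical information $\mathcal I_\pi(P,Q)$, the amount by which an observation lowers the Bayes error when $P$ and $Q$ have prior probabilities $\pi$ and $1-\pi$. For $f(1)=0$ the two approaches are linked by

$$D_f(P,Q)=\int_{(0,1)}\mathcal I_\pi(P,Q)\,d\Gamma_f(\pi), \tag{1}$$

where the measure $\Gamma_f$ depends only on $f$. Formulas of this type go back to Feldman and Österreicher [4], Gutenbrunner [5], and Österreicher and Vajda [13]. The general form is Theorem 11 of Liese and Vajda [10], on which their treatment of sufficiency, deficiency, and continuity rests. For twice differentiable $f$, Sason and Verdú [15] rewrote it in terms of the hockey stick divergences $\int(p-tq)^+d\mu$.

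The simplified proofs in the literature begin with a second-order expansion of $f$. Liese and Vajda prove a generalized Taylor formula whose remainder has two forms, and apply it on $\{pq>0\}$. They then derive two more integral formulas for the contributions of $\{p=0\}$ and $\{q=0\}$, and assemble the four pieces. Liese [9] shortened the argument by expanding $f$ in elementary convex functions, each strictly convex at a single point. Hirche and Tomamichel [7, App. A] gave a direct Taylor argument for smooth $f$. A recent proof for general $f$ is due to Hiai, Mosonyi, and Tomamichel [6]. They expand $f$ on either side of a base point (Lemma III.5). They extend the expansion to $qf(p/q)$ in four cases, one of which uses an integration by parts (Lemma III.8), and then integrate (Corollary III.16).

The present proof omits the expansion and its extension to the boundary. Both sides of (1) are the integral of

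$$\big(\mathbf 1\{s<p(x)\}-\mathbf 1\{s<q(x)\}\big)\big(\mathbf 1\{t\le s/q(x)\}-\mathbf 1\{t\le1\}\big)$$

with respect to $d\mu(x)\,ds\,df'_+(t)$. The two factors never have opposite signs, so the order of integration is immaterial. One order gives the divergence together with its singular terms. The other gives the prior minus the posterior Bayes loss, by one formula for all priors.

The theorems below are known, and the contribution is this short proof of (1). It has three antecedents besides those above. Integrating a product of indicator differences is the classical way to prove Hoeffding's covariance identity, see Lehmann [8]. The ratio $s/q(x)$ is a uniformly randomized likelihood ratio, whose logarithm was used by Mu *et al.* [12] to compare experiments (see Remark 2). A first-order "layer cake" formula for $D_f$, for $P\ll Q$ and finite $f(0)$, is the starting point of Liu, Hirche, and Cheng [11].

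Section II collects the facts about $f'_+$ that we need, and Section III defines the divergences. Section IV contains the proof of (1). Section V applies it to information processing and sufficiency. No result of the cited papers is used in the proofs.

## II. Convex Functions

Let $f:(0,\infty)\to\mathbb R$ be convex and let $g=f'_+$ be its right derivative. We take from elementary analysis that $g$ is finite, nondecreasing, and right continuous, and that

$$g(a)(b-a)\le f(b)-f(a)\le g(b)(b-a),\qquad 0<a<b. \tag{2}$$

Put

$$f(0)=\lim_{u\downarrow0}f(u),\qquad f^*(0)=\lim_{u\to\infty}\frac{f(u)}u,\qquad g(\infty)=\lim_{u\to\infty}g(u).$$

These limits exist in $(-\infty,\infty]$, and

$$f(u)-f(1)=\int_1^u g(v)\,dv\quad(0\le u<\infty),\qquad f^*(0)=g(\infty). \tag{3}$$

Here and below $\int_a^b=-\int_b^a$. Both relations are standard consequences of (2). Summing (2) over a partition places an increment of $f$ between the lower and upper Riemann sums of the monotone function $g$. This gives the first relation for $u>0$, and monotone convergence gives it for $u=0$. For the second, divide (2) by $b$, let $b\to\infty$, and then let $a\to\infty$.

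Let $\lambda_f$ be the $\sigma$-finite Lebesgue–Stieltjes measure on $(0,\infty)$ given by $\lambda_f((a,b])=g(b)-g(a)$. By this definition,

$$g(u)-g(1)=\int\big(\mathbf 1\{t\le u\}-\mathbf 1\{t\le1\}\big)\,d\lambda_f(t),\qquad 0<u\le\infty. \tag{4}$$

## III. Divergences

Throughout, $P$ and $Q$ are probability measures on an arbitrary measurable space $(\mathcal X,\mathcal A)$, with finite densities $p$ and $q$ relative to a $\sigma$-finite measure $\mu$. We write $a\wedge b=\min\{a,b\}$ and agree that $0\cdot\infty=0$ and that $s/0=\infty$ for $s>0$.

*Definition 1:* The $f$-divergence of $P$ and $Q$ is

$$D_f(P,Q)=\int q\,f\!\left(\frac pq\right)d\mu,\qquad\text{where}\quad 0\,f\!\left(\frac p0\right):=p\,f^*(0). \tag{5}$$

Splitting $\mathcal X$ according to the zeros of $p$ and $q$ turns (5) into the form used in [10, Definition 2],

$$\int_{\{pq>0\}}f\!\left(\frac pq\right)dQ+f(0)\,Q(p=0)+f^*(0)\,P(q=0).$$

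In terms of the integrand in (5), the relations (3) say that

$$\int_q^p g\!\left(\frac sq\right)ds=q\,f\!\left(\frac pq\right)-q\,f(1)\qquad\text{for all }p,q\ge0. \tag{6}$$

Indeed, for $q>0$ substitute $s=qv$, and for $q=0$ the integrand is the constant $g(\infty)=f^*(0)$. Since $g$ is nondecreasing, the left side of (6) is at least $g(1)(p-q)$. Hence the integral (5) exists in $(-\infty,\infty]$.

## IV. Divergences and Statistical Information

A test is a measurable function $\varphi:\mathcal X\to[0,1]$, giving the probability of deciding for $Q$. If $P$ has prior probability $\pi\in(0,1)$, the loss of $\varphi$ is

$$\pi\int\varphi\,dP+(1-\pi)\int(1-\varphi)\,dQ=\int\big[\varphi\,\pi p+(1-\varphi)(1-\pi)q\big]\,d\mu .$$

The Bayes test $\mathbf 1\{\pi p<(1-\pi)q\}$ minimizes the last integrand at every point. The least possible loss is therefore

$$B_\pi(P,Q)=\int(\pi p)\wedge((1-\pi)q)\,d\mu .$$

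*Definition 2:* The statistical information is

$$\mathcal I_\pi(P,Q)=\pi\wedge(1-\pi)-B_\pi(P,Q).$$

In terms of the prior odds $t=(1-\pi)/\pi$, this definition reads

$$(1+t)\,\mathcal I_{1/(1+t)}(P,Q)=(1\wedge t)-\int p\wedge(tq)\,d\mu . \tag{7}$$

As in the proof of [10, Theorem 11], the weight of a Borel set $B\subseteq(0,1)$ of priors is

$$\Gamma_f(B)=\int\mathbf 1_B\!\left(\frac1{1+t}\right)(1+t)\,d\lambda_f(t). \tag{8}$$

*Theorem 1 ([10, Theorem 11]):* If $f:(0,\infty)\to\mathbb R$ is convex and $f(1)=0$, then all probability measures $P,Q$ on $(\mathcal X,\mathcal A)$ satisfy

$$D_f(P,Q)=\int_{(0,1)}\mathcal I_\pi(P,Q)\,d\Gamma_f(\pi)$$

as an equality in $[0,\infty]$.

*Proof:* For $x\in\mathcal X$ and $s,t>0$ put

$$\begin{aligned}
\sigma&=\mathbf 1\{s<p(x)\}-\mathbf 1\{s<q(x)\},\\
\tau&=\mathbf 1\{t\le s/q(x)\}-\mathbf 1\{t\le1\}\;=\;\mathbf 1\{t>1\}-\mathbf 1\{s<tq(x)\}.
\end{aligned}$$

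Both functions are nonnegative where $s\ge q(x)$ and nonpositive where $s<q(x)$. Thus $\sigma\tau\ge0$, and by the Tonelli theorem we may integrate $\sigma\tau$ with respect to $d\mu(x)\,ds\,d\lambda_f(t)$ in any order.

For fixed $x$, the first form of $\tau$ together with (4) and (6) gives

$$\int_0^\infty\!\!\int\sigma\tau\,d\lambda_f(t)\,ds=\int_q^p\left[g\!\left(\frac sq\right)-g(1)\right]ds=q\,f\!\left(\frac pq\right)-g(1)(p-q). \tag{9}$$

Since $\int(p-q)\,d\mu=0$, the triple integral equals $D_f(P,Q)$.

For fixed $x$ and $t$, the second form of $\tau$ together with $\int_0^\infty\mathbf 1\{s<a\}\mathbf 1\{s<b\}\,ds=a\wedge b$ gives

$$\int_0^\infty\sigma\tau\,ds=\mathbf 1\{t>1\}(p-q)+(1\wedge t)\,q-p\wedge(tq). \tag{10}$$

By (7), the $\mu$-integral of (10) is $(1+t)\,\mathcal I_{1/(1+t)}(P,Q)$. By (8), the triple integral therefore also equals $\int\mathcal I_\pi(P,Q)\,d\Gamma_f(\pi)$. □

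*Remark 1:* The brevity of the proof does not come from the normalizations. Let $P,Q$ be finite measures, let $f(1)$ be arbitrary, and fix $a>0$. Replace $q(x)$ by $aq(x)$ in $\sigma$, and the threshold $1$ by $a$ in $\tau$. Then (9) becomes $qf(p/q)-qf(a)-g(a)(p-aq)$, while (10) becomes $(tq-p)^+$ for $t\le a$ and $(p-tq)^+$ for $t>a$. Hence

$$\begin{aligned}
D_f(P,Q)={}&f(a)\,Q(\mathcal X)+g(a)\big(P(\mathcal X)-aQ(\mathcal X)\big)\\
&+\int_{(0,a]}\int(tq-p)^+d\mu\,d\lambda_f(t)+\int_{(a,\infty)}\int(p-tq)^+d\mu\,d\lambda_f(t),
\end{aligned}$$

which is the decomposition in [6, Corollary III.16]. On a one-point space with $q=1$ it is the generalized Taylor formula of [10] for functions on $(0,\infty)$. The interchange of $s$ and $t$ behind that formula is thus contained in our single use of the Tonelli theorem. The saving comes from keeping the variable $s$ to the end. The zeros of the densities are then covered by the first-order formula (6), and there are no pieces to assemble.

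*Remark 2:* The proof has a probabilistic reading. Choose a point $(X,S)$ under the graph of $p$ according to $d\mu\,ds$, and put $Z=S/q(X)$. The same construction under the graph of $q$ gives a variable $U$ uniform on $(0,1)$. Then

$$\Pr(Z<t)=\int p\wedge(tq)\,d\mu,\qquad \Pr(U<t)=1\wedge t .$$

Up to the factor $1+t$, the posterior and prior Bayes losses are therefore distribution functions. The variable $\ln Z$ is the "perfected log-likelihood ratio" of [12]. If $f(1)=0$ and $f(0)<\infty$, then (6) gives $D_f(P,Q)=\mathsf E\,g(Z)-\mathsf E\,g(U)$, and Theorem 1 is the usual expression of this difference through distribution functions. If $f(0)=\infty$, the difference may be undefined. The factor $\sigma$ avoids this by cancelling the region common to both graphs before anything is integrated.

*Example 1:* For $f(t)=|t-1|$ we have $\lambda_f=2\delta_1$ and $\Gamma_f=4\delta_{1/2}$, so that $\int|p-q|\,d\mu=4\,\mathcal I_{1/2}(P,Q)$. For $f(t)=t\ln t$ we have $d\lambda_f=dt/t$, so that

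$$D_f(P,Q)=\int_0^1\frac{\mathcal I_\pi(P,Q)}{\pi^2(1-\pi)}\,d\pi .$$

If $P(q=0)>0$, the left side is infinite because $f^*(0)=\infty$. The right side is infinite because $\mathcal I_\pi(P,Q)\ge\pi P(q=0)$ for $\pi\le1/2$.

## V. Divergences and Sufficiency

We now derive the principal application of Theorem 1 given in [10]. Let $K$ be a stochastic kernel from $(\mathcal X,\mathcal A)$ to a measurable space $(\mathcal Y,\mathcal B)$, and write $KP=\int K(\cdot|x)\,dP(x)$. The next definition combines Definitions 4 and 5 of [10].

*Definition 3:* The kernel $K$ is sufficient for $\{P,Q\}$ if to each test $\varphi$ on $\mathcal X$ there corresponds a test $\psi$ on $\mathcal Y$ with

$$\int\psi\,d(KP)\le\int\varphi\,dP,\qquad\int(1-\psi)\,d(KQ)\le\int(1-\varphi)\,dQ .$$

The proof below recovers a density from the Bayes tests at a dense set of priors. This idea is taken from [10, Theorem 13], see also Pfanzagl [14]. We construct $\psi$ directly, so the theory of deficiency is not needed.

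*Theorem 2 ([10, Theorem 14]):* All convex $f:(0,\infty)\to\mathbb R$ and all stochastic kernels $K$ satisfy

$$D_f(KP,KQ)\le D_f(P,Q), \tag{11}$$

with equality when $K$ is sufficient for $\{P,Q\}$. If $f$ is strictly convex and $D_f(P,Q)<\infty$, then equality holds only when $K$ is sufficient.

*Proof:* Subtracting $f(1)$ from $f$ lowers both sides of (11) by $f(1)$, so assume $f(1)=0$. By Theorem 1, divergences do not depend on the dominating measure. Take $\mu=(P+Q)/2$, with $0\le p\le2$ and $q=2-p$. Likewise, $KP$ and $KQ$ have densities $\tilde p$ and $2-\tilde p$ relative to $K\mu$, with $0\le\tilde p\le2$.

Let $(X,Y)$ have the distribution $\mu(dx)K(dy|x)$, and put

$$\xi=p(X),\qquad \eta=\tilde p(Y),\qquad c=2(1-\pi).$$

Since $\pi p-(1-\pi)q=p-c$, tests $\varphi$ on $\mathcal X$ and $\psi$ on $\mathcal Y$ have the losses

$$1-\pi+\mathsf E\big[\varphi(X)(\xi-c)\big]\qquad\text{and}\qquad1-\pi+\mathsf E\big[\psi(Y)(\xi-c)\big].$$

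The Bayes tests are $\mathbf 1\{p<c\}$ and $\mathbf 1\{\tilde p<c\}$. Therefore

$$\mathcal I_\pi(P,Q)-\mathcal I_\pi(KP,KQ)=\mathsf E\Big[\big(\mathbf 1\{\eta<c\}-\mathbf 1\{\xi<c\}\big)(\xi-c)\Big]. \tag{12}$$

The product under the expectation is nonnegative, and it is positive when $c$ lies strictly between $\xi$ and $\eta$. Theorem 1 now gives (11). If $K$ is sufficient, then $B_\pi(KP,KQ)\le B_\pi(P,Q)$, so (12) vanishes for all $\pi$ and (11) is an equality.

Conversely, let $f$ be strictly convex and let both sides of (11) be equal and finite. By Theorem 1, (12) vanishes for $\Gamma_f$-almost all $\pi$. Since $g$ is strictly increasing, $\Gamma_f$ is positive on every nonempty open subinterval of $(0,1)$. Thus (12) vanishes for all $c$ in a countable dense subset of $(0,2)$. Almost surely none of these $c$ lies strictly between $\xi$ and $\eta$, and so $\xi=\eta$ almost surely.

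Given a test $\varphi$, define the test $\psi$ by $\psi(Y)=\mathsf E[\varphi(X)\,|\,Y]$. Then

$$\int\psi\,d(KP)=\mathsf E[\psi(Y)\eta]=\mathsf E[\varphi(X)\eta]=\mathsf E[\varphi(X)\xi]=\int\varphi\,dP .$$

The same calculation with $2-\eta$ and $2-\xi$ gives $\int\psi\,d(KQ)=\int\varphi\,dQ$. Hence $K$ is sufficient. □
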